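\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scW}{\mathcal{W}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Confidence Decision Trees via Two Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision tree grown on a data stream must estimate the quality of each split from a finite sample. De Rosa and Cesa-Bianchi gave confidence intervals for these estimates under the entropy, Gini and Kearns--Mansour criteria, with a different proof for each. We obtain all three from one short argument, based on the fact that a concave function lies above its chords. The only probabilistic tools are the inequalities of Markov and Jensen, and no bias has to be estimated. The resulting radius, $\sqrt{(2/m)\ln(5/\delta)}$, is less than half of each original radius whenever the latter is nontrivial. We then deduce the guarantee that the C-Tree algorithm routes a random example through a $\tau$-suboptimal split with probability at most $\delta$, with the parameters of the algorithm unchanged.
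\end{abstract}

\section{Introduction}

Streaming decision tree learners collect examples at a leaf until one split appears reliably better than the others. In the Hoeffding tree algorithm~\cite{DH}, reliability is judged by a confidence interval designed for sample means. The usual splitting criteria, however, are nonlinear functions of the empirical distribution. Their estimates are biased, and for two of the three common criteria the derivative is unbounded near a pure leaf.

De Rosa~\cite{DR}, extending joint work with Cesa-Bianchi~\cite{DC15} (see also~\cite{DC17}), proved intervals that account for these effects. The central result of~\cite{DR} consists of three confidence bounds, one per criterion (Theorems~1--3 there), together with the resulting guarantee for the C-Tree algorithm (Theorem~4 there). We give a self-contained proof of all four statements.

The idea is to replace the criterion by the two chords that join its value at the true class probability to its zeros at $0$ and $1$. A split has two children, so this bounds the estimate from below by the minimum of four sample means. Each mean has exactly the true value as its expectation, and its terms are nonnegative with second moment at most one. The lower tail follows at once. The upper tail follows from the same chords, drawn at the average of the samples that overshoot.

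After reviewing earlier work in Section~\ref{s:rw} and fixing notation in Section~\ref{s:prel}, we state the confidence bounds in Section~\ref{s:main} and the guarantee for C-Tree in Section~\ref{s:alg}. Section~\ref{s:concl} has closing remarks, and the appendices contain the proofs.

\section{Related work}
\label{s:rw}

Rutkowski et al.~\cite{R} used McDiarmid's inequality to control the distance between an empirical gain and its expectation. More recently, Pham et al.~\cite{MIST} found the sharp bounded-difference constant for the Gini gain with any number of classes. Bounds of this kind need a separate estimate of the bias before they say anything about the true gain.

The closest work is~\cite{DR}, which does reach the true value. For the entropy, it combines a concentration bound of Antos and Kontoyiannis~\cite{AK} with a bias bound of Paninski~\cite{P}. For the Gini index, it uses McDiarmid's inequality, a case analysis of harmonic means, and a bias calculation. For the Kearns--Mansour index, it uses Okamoto's binomial inequalities~\cite{O}. Our proof needs none of these. It also drops a factor $\ln m$ from the entropy bound. That rate is not new in itself: it can be obtained by combining the continuity bound of~\cite{L} with concentration in Hellinger distance~\cite[Lemma~4]{Mo}.

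Amoukou et al.~\cite{A} stress that an interval for a fixed sample size need not be valid at the random time when a leaf is split. They propose a different, sequential test. We keep the test of C-Tree and handle the random time by summing over all sample sizes.

Several of our steps are borrowed, although we prove them in full. The lower-tail calculation for nonnegative variables is that of Maurer~\cite{Ma}. Conditioning on a convex event and averaging the empirical distribution is a device of Csisz\'ar~\cite{C}. Grouping thresholds by quantiles is the classical Glivenko--Cantelli argument, and the allocation of failure probability to the depths of the tree comes from~\cite{DR}. Our contribution is the reduction to four sample means in Lemma~\ref{l:chords}, which we have not seen used for this problem.

\section{Decision Trees and Splitting Criteria}
\label{s:prel}

Examples $(X_t,Y_t)\in\mathbb{R}^d\times\{0,1\}$ are i.i.d. A split is a function $F:\mathbb{R}^d\to\{0,1\}$ that sends each instance at a node to one of two children. The impurity of a node with class probability $p$ is measured by a criterion $\Phi(p)$.

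\begin{definition}
A criterion $\Phi:[0,1]\to[0,\infty)$ is \emph{admissible} if it is concave and $\Phi(p)^2\le\min\{p,1-p\}$ for all $p$.
\end{definition}

The criteria of~\cite{DR} are the scaled entropy, the Gini index and the Kearns--Mansour index:
\[
H_{1/2}(p)=-\tfrac p2\ln p-\tfrac{1-p}2\ln(1-p),\qquad
J(p)=2p(1-p),\qquad
Q(p)=\sqrt{p(1-p)}.
\]
All three are concave and at most $Q\le\frac12$, hence admissible. Indeed, $J=2Q^2\le Q$. Also $\ln(1+u^2)\le u$ for $u\ge0$, since the left side has slope at most one. Hence $-p\ln p=p\ln\bigl(1+\frac{1-p}{p}\bigr)\le Q(p)$, and symmetry gives $H_{1/2}\le Q$.

For a distribution $P$ on pairs $(k,y)\in\{0,1\}^2$, where $k$ is a child and $y$ a label, define
\[
\Phi[P]=\sum_{k\in\{0,1\}}P(k)\,\Phi\bigl(P(1\mid k)\bigr).
\]
When $P(k)=0$, the conditional distribution $P(\cdot\mid k)$ may be chosen arbitrarily. The map $P\mapsto\Phi[P]$ is concave, because each summand is the perspective $s\,\Phi(a/s)$ of a concave function, evaluated at $s=P(k)$ and $a=P(k,1)$.

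Given a node $i$ and a split $F$, let $P_F$ be the law of $(F(X),Y)$ conditioned on $X$ reaching $i$. Let $\wh P_F$ be its empirical version on $m\ge1$ i.i.d.\ examples at $i$. The conditional impurity and its estimate are
\[
\Phi_{i|F}=\Phi[P_F],\qquad \wh\Phi_{i|F}=\Phi[\wh P_F].
\]
The gain of $F$ is the impurity of $i$ minus $\Phi_{i|F}$, so maximizing the gain means minimizing $\Phi_{i|F}$.

\section{Confidence Bounds for Split Functions}
\label{s:main}

\subsection{Bound for an admissible criterion}

The following bound is centered at the true conditional impurity. Concavity supplies the four sample means described in the introduction, and the inequality $\Phi(p)^2\le\min\{p,1-p\}$ bounds their second moments.

\begin{theorem}
\label{th:main}
Let $\Phi$ be admissible. For every node $i$, split $F$, sample size $m$ and $\ve>0$,
\[
\Pr\bigl(\wh\Phi_{i|F}\le\Phi_{i|F}-\ve\bigr)\le4e^{-m\ve^2/2},
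\qquad
\Pr\bigl(\wh\Phi_{i|F}\ge\Phi_{i|F}+\ve\bigr)\le e^{-m\ve^2/2}.
\]
In particular, for $0<\delta<1$, with probability at least $1-\delta$,
\[
\bigl|\wh\Phi_{i|F}-\Phi_{i|F}\bigr|\le\ve_0(m,\delta)
\qquad\text{where}\qquad
\ve_0(m,\delta)=\sqrt{\frac2m\ln\frac5\delta}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:main}.
\end{IEEEproof}

\subsection{Bounds for the entropy, Gini and Kearns--Mansour indices}

Write $\wh p_k=\wh P_F(k,1)$ and $\wh q_k=\wh P_F(k,0)$.\footnote{This is the meaning of $q_k$ in the proofs of~\cite{DR}. The formula $q_k=1-p_k$ in its text is a misprint.} For the entropy, the chain rule expresses $\wh\Phi_{i|F}$ as the scaled empirical entropy of $(F,Y)$ minus that of $F$. For the Gini index, $\wh\Phi_{i|F}=\sum_k2\wh p_k\wh q_k/(\wh p_k+\wh q_k)$. For the Kearns--Mansour index, $\wh\Phi_{i|F}=\sum_k\sqrt{\wh p_k\wh q_k}$. These are the estimators of~\cite{DR}, so recovering its bounds only requires comparing constants.

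\begin{theorem}[Theorems 1--3 of~\cite{DR}]
\label{th:three}
Let $0<\delta<1$. For $\Phi=H_{1/2}$, $J$ or $Q$, let $\ve(m,\delta)$ be, respectively,
\[
\ve_{\rm ent}=(\ln m)\sqrt{\frac2m\ln\frac4\delta}+\frac2m,\qquad
\ve_{\rm Gini}=\sqrt{\frac8m\ln\frac2\delta}+\frac4{\sqrt m},\qquad
\ve_{\rm KM}=4\sqrt{\frac1m\ln\frac8\delta}.
\]
Then $|\wh\Phi_{i|F}-\Phi_{i|F}|\le\ve(m,\delta)$ with probability at least $1-\delta$. Moreover, in each case
\begin{equation}
\label{eq:slack}
\ve(m,\delta)\ge\min\Bigl\{\frac12,\ 2\ve_0(m,\delta)+\frac1{\sqrt m}\Bigr\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:three}.
\end{IEEEproof}

\section{Confidence Decision Tree Algorithm}
\label{s:alg}

C-Tree~\cite{DR} uses one of the three criteria with its radius $\ve(\cdot,\cdot)$, a fixed class $\scF$ of splits, and parameters $\tau>0$ and $0<\delta<1$. It starts from a single leaf and does the following at each time $t$.
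\begin{enumerate}
\item Send $(X_t,Y_t)$ to its leaf $i$. Let $h$ be the depth of $i$ and $m\le t$ the number of examples collected there since its creation. If the leaf is empty or pure, go on to the next example.
\item Choose $\wh F\in\scF$ minimizing $\wh\Phi_{i|F}$ on these $m$ examples,\footnote{The pseudocode of~\cite{DR} prints $\arg\max$, but its test and its analysis use the minimizer. It makes no difference below whether the $m$ examples include the current one.} and set
\[
\ve_t=\ve\Bigl(m,\frac{\delta}{(h+1)(h+2)\,t\,d\,m}\Bigr).
\]
\item Expand $i$ with $\wh F$ if $\wh\Phi_{i|\wh F}\le\wh\Phi_{i|F}-2\ve_t$ for all $F\in\scF\setminus\{\wh F\}$ (the \emph{gap rule}), or if $\ve_t\le\tau$ (the \emph{tie rule}).
\end{enumerate}
A split $F$ is \emph{$\tau$-suboptimal} at $i$ if its gain falls short of the best by more than $\tau$, that is, if $\Phi_{i|F}>\tau+\inf_{F'\in\scF}\Phi_{i|F'}$.

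The analysis in~\cite{DR} counts at most $dm$ possible splits at a leaf with $m$ examples, which is the count for thresholds on single attributes. Accordingly, we let $\scF$ be any set of tests $\Ind{x_j\le a}$, finite or infinite. The proof also covers the literal reading of the count, in which the tests are arbitrary and $|\scF|\le dm$ whenever a leaf is expanded.

\begin{theorem}[Theorem 4 of~\cite{DR}]
\label{th:tree}
Let $X$ be an instance independent of the stream. With probability at least $1-\delta$, C-Tree never places a $\tau$-suboptimal split on the path of $X$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:tree}.
\end{IEEEproof}

As in~\cite{DR}, the deduction is a union bound. We also treat three points that are not worked out there: the splits that a sample can distinguish depend on that sample, the time of expansion is random, and the tie rule must lose only $\tau$ rather than $2\tau$. The slack in~\eqref{eq:slack} is enough for all three.

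\section{Conclusions and future work}
\label{s:concl}

The three confidence bounds of~\cite{DR} rest on two properties that the criteria share: concavity, and at most square-root growth away from a pure leaf. These properties give a single narrower interval, from which the guarantee for C-Tree follows. We have not revisited the selective sampling result of~\cite{DR}, which concerns label frequencies and does not use the split bounds. With more than two classes, a criterion need not vanish when one class is absent, so extending the chord argument would require a further step.

\appendices

\section{Proof of Theorem 1}
\label{a:main}

\begin{lemma}
\label{l:chords}
Let $\Phi$ be admissible. For every distribution $P$ on $\{0,1\}^2$ there is a set $\scW_P$ of at most four nonnegative functions on $\{0,1\}^2$, each satisfying $\E_PW=\Phi[P]$ and $\E_PW^2\le1$, such that
\[
\Phi[R]\ge\min_{W\in\scW_P}\E_RW\qquad\text{for every distribution }R.
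\]
\end{lemma}
\begin{IEEEproof}
The graph of $\Phi$ lies above the chords from $(p,\Phi(p))$ to $(0,0)$ and to $(1,0)$:
\[
\Phi(r)\ge\min\Bigl\{r\,\frac{\Phi(p)}p,\ (1-r)\,\frac{\Phi(p)}{1-p}\Bigr\}.
\]
With $0/0=0$ this also holds for $p\in\{0,1\}$. Put $w(k,y)=\Phi(P(1\mid k))/P(y\mid k)$. For each of the four pairs of labels $(y_0,y_1)$, let $W(k,y)=w(k,y)\Ind{y=y_k}$. Taking $p=P(1\mid k)$ and $r=R(1\mid k)$ above gives
\[
\Phi[R]\ge\sum_k\min_yR(k,y)\,w(k,y)=\min_W\E_RW.
\]
Finally, $\E_P[W\mid k]=\Phi(P(1\mid k))$, and $\E_P[W^2\mid k]=\Phi(P(1\mid k))^2/P(y_k\mid k)\le1$ by admissibility. Average over $k$.
\end{IEEEproof}

Write $P=P_F$ and $\wh P=\wh P_F$, and let $Z_1,\dots,Z_m$ be the sampled pairs $(F(X),Y)$.

\emph{Lower tail.} Let $\overline V$ be the mean of $m$ independent copies of a variable $V\ge0$ with $\E V=v$ and $\E V^2\le1$. Markov's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
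\begin{equation}
\label{eq:lower}
\Pr\bigl(\overline V\le v-\ve\bigr)
\le e^{m\ve(v-\ve)}\bigl(\E e^{-\ve V}\bigr)^m
\le e^{m\ve(v-\ve)}\bigl(1-\ve v+\ve^2/2\bigr)^m
\le e^{-m\ve^2/2}.
\end{equation}
If $\Phi[\wh P]\le\Phi[P]-\ve$, then by Lemma~\ref{l:chords} some $W\in\scW_P$ has $\E_{\wh P}W\le\E_PW-\ve$. By~\eqref{eq:lower}, this has probability at most $4e^{-m\ve^2/2}$.

\emph{Upper tail.} Let $A$ be the event $\Phi[\wh P]\ge\Phi[P]+\ve$. Assume $\Pr(A)>0$, and let $R=\E[\wh P\mid A]$, a deterministic distribution. By concavity, $\Phi[R]\ge\Phi[P]+\ve$. Lemma~\ref{l:chords}, with the roles of $P$ and $R$ exchanged, gives a function $W\ge0$ with
\[
\E_PW\le\Phi[P],\qquad \E_RW\ge\Phi[P]+\ve,\qquad \E_RW^2\le1.
\]
Let $M=\prod_{s=1}^m(1+\ve W(Z_s))$. Independence gives $\E M=(1+\ve\E_PW)^m\le e^{m\ve\Phi[P]}$. Jensen's inequality and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ give
\[
\ln\E[M\mid A]\ge\E[\ln M\mid A]=m\,\E_R\ln(1+\ve W)\ge m\ve\Phi[P]+m\ve^2/2.
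\]
Hence $\Pr(A)\le\E M/\E[M\mid A]\le e^{-m\ve^2/2}$. \hfill$\blacksquare$

\section{Proof of Theorem 2}
\label{a:three}

Both $\wh\Phi_{i|F}$ and $\Phi_{i|F}$ lie in $[0,\frac12]$, so by Theorem~\ref{th:main} it suffices to prove~\eqref{eq:slack}. Since $\sqrt8+1<4$, $\ln(5/2)<1$ and $\ln(8/\delta)>1$,
\[
\sqrt{8\ln(5/\delta)}+1\le\min\Bigl\{\sqrt{8\ln(2/\delta)}+4,\ 4\sqrt{\ln(8/\delta)}\Bigr\}.
\]
Dividing by $\sqrt m$ settles the Gini and Kearns--Mansour cases.

For $m\ge64$ we have $\ln m>4$ and $2\ln(4/\delta)\ge\ln(8/\delta)$, so $\ve_{\rm ent}\ge\ve_{\rm KM}$. For $m\le4$ we have $\ve_{\rm ent}\ge2/m\ge\frac12$. For $4\le m\le64$ we have $\ve_{\rm ent}\ge(\ln m)/\sqrt m\ge\frac12$, because the concave function $2\ln u-u/2$ is positive at $u=2$ and $u=8$. \hfill$\blacksquare$

\section{Proof of Theorem 3}
\label{a:tree}

\begin{lemma}
\label{l:node}
Fix a node $i$, a sample size $m$ and $0<\gamma<1$, and let $\rho_m=2\ve_0\bigl(m,\gamma/(dm^2)\bigr)+1/\sqrt m$. There is a split $F^*\in\scF$, not $\tau$-suboptimal, such that with probability at least $1-\gamma m^{-3/2}$,
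\begin{equation}
\label{eq:node}
\wh\Phi_{i|F}>\wh\Phi_{i|F^*}+\tau-\rho_m\qquad\text{for all $\tau$-suboptimal }F\in\scF.
\end{equation}
\end{lemma}
\begin{IEEEproof}
All probabilities refer to the distribution at $i$. Set
\[
L=\ln\frac{5dm^2}\gamma,\qquad
\alpha=\sqrt{\frac{2L+\ln m}m},\qquad
\beta=\sqrt{\frac{2L-\ln m}m}.
\]
By concavity of the square root, $\alpha+\beta+1/\sqrt m\le\rho_m$.

Divide $[0,1]$ into $m$ intervals of length $1/m$. Group the $\tau$-suboptimal tests by their attribute and by the interval containing $\Pr(F=1)$. There are at most $dm$ groups. Within a group the half-spaces $\{F=1\}$ are nested, so its tests all agree outside a set $B$ of probability at most $1/m$. (For arbitrary tests with $|\scF|\le dm$, use singleton groups and $B=\emptyset$.)

Choose a representative $F'$ of each nonempty group. There are finitely many, so we can choose $F^*$ close enough to optimal that it is not $\tau$-suboptimal and $\Phi_{i|F'}>\Phi_{i|F^*}+\tau$ for every representative.

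Fix a group. For $W\in\scW_{P_{F'}}$, let $V_W=W(F'(X),Y)\Ind{X\notin B}$. Then $\E V_W^2\le1$, and Cauchy--Schwarz gives $\E V_W\ge\Phi_{i|F'}-1/\sqrt m$. Every $F$ in the group satisfies $W(F(X),Y)\ge V_W$. By Lemma~\ref{l:chords} and~\eqref{eq:lower}, except with probability $4e^{-m\alpha^2/2}$, all $F$ in the group therefore satisfy
\[
\wh\Phi_{i|F}\ge\min_W\overline V_W>\Phi_{i|F^*}+\tau-\frac1{\sqrt m}-\alpha.
\]
By Theorem~\ref{th:main}, $\Phi_{i|F^*}>\wh\Phi_{i|F^*}-\beta$ except with probability $e^{-m\beta^2/2}$. Together these inequalities give~\eqref{eq:node}, and the total failure probability is at most
\[
4dm\,e^{-m\alpha^2/2}+e^{-m\beta^2/2}=(4d+1)\sqrt m\,e^{-L}\le\gamma m^{-3/2}.
\]
\end{IEEEproof}

Condition on $X$, fix a depth $h$, and put $\gamma=\delta/((h+1)(h+2))$. Suppose a node $i$ of depth $h$ is created on the path of $X$. Its creation time is a stopping time. Given the stream up to that time, the region of $i$ is fixed, and the later examples falling in it are i.i.d.\ from the distribution at $i$. (If the region has probability zero, the node is almost surely never expanded.) Apply Lemma~\ref{l:node} to the first $m$ of these examples, for each $m\ge5$. Since
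\[
\sum_{m\ge5}m^{-3/2}\le\int_4^\infty u^{-3/2}\,du=1,
\]
inequality~\eqref{eq:node} holds for all these $m$ with conditional probability at least $1-\gamma$.

On this event, suppose $i$ is expanded at time $t$, with $m$ examples, by a $\tau$-suboptimal split $\wh F$. All true and empirical impurities lie in $[0,\frac12]$. Thus $\tau<\frac12$, and either expansion rule forces $\ve_t<\frac12$. By~\eqref{eq:slack} and $t\ge m$, we get $\ve_t\ge\rho_m>1/\sqrt m$, and in particular $m\ge5$. Either rule now yields
\[
\wh\Phi_{i|\wh F}\le\wh\Phi_{i|F^*}+\tau-\ve_t.
\]
For the gap rule this holds because $F^*\ne\wh F$. For the tie rule it holds because $\wh F$ is an empirical minimizer and $\ve_t\le\tau$. As $\ve_t\ge\rho_m$, this contradicts~\eqref{eq:node}.

The path of $X$ therefore acquires a $\tau$-suboptimal split at depth $h$ with probability at most $\delta/((h+1)(h+2))$. These bounds sum to $\delta$ over $h\ge0$. \hfill$\blacksquare$

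\end{document}
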